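# TESTING OPTIMALITY BY INVERSE QUADRATIC PROGRAMMING OVER SECOND-ORDER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of an inverse conic quadratic programming problem measures how far the data must move before a given point satisfies the optimality conditions. We study what can be learned about this value when the constraint matrix is known and the objective and right-hand side are observed with standard Gaussian errors. We first find a distribution that dominates the observed value whenever the point is optimal, for every closed convex cone. For a constraint matrix of full row rank, the bound is attained by a monotone inclusion and nearly attained by a single second-order cone. Consequently, with $N$ variables and constraint rows in total, thresholding the observed value can miss a true value of order $N$. We then prove that, for $J$ second-order cones and any constraint matrix, another test detects true values of order $\sqrt{JN\log N}$. In the worst case this rate is optimal up to logarithmic factors. The proof rests on an S-lemma for $k$ quadratic equations with a correction of rank $k$. No bound on the running time of this test is claimed.

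## 1. Introduction

Inverse optimization starts from a decision and asks for the smallest change in the data that makes the decision optimal; see [2, 8]. Iyengar and Kang [13] treated conic programs whose objective is adjusted. Zhang, Zhang, Wu and Zhang [24] adjusted both the objective and the right-hand side of a quadratic program over second-order cones. They reduced this nonconvex problem to a program with second-order cone complementarity constraints and proposed a smoothing Newton method. Recent work on related problems, such as [11], also concerns computation. This paper asks what the optimal value reveals when the data are only estimates.

**1.1. Motivation.** In [24, Section 1.1], a manager holds a decision and a fresh estimate of the data. She solves the inverse problem and revises the decision if its optimal value exceeds a threshold $\alpha$. The threshold is left unspecified. Since estimates contain errors, the value is usually positive even when the decision is still optimal. How large must $\alpha$ be, and is this rule the best use of the data?

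Classical tests of the Karush–Kuhn–Tucker (KKT) conditions are asymptotic and assume regularity [23]. Inference for estimated linear and quadratic programs is studied in [12]. Chi-squared approximations can fail at singular points [10], and complementarity sets have such points. The finite-sample bound of Andrews and Mikusheva [3] for the distance from a Gaussian vector to a manifold depends on a curvature bound. Klartag's sharp inequality [15] concerns complex-analytic sets.

On the question of power, a linear hypothesis in $\mathbb R^N$ can be tested at squared distance of order $\sqrt N$ [4]. The same holds for a ball, whereas an orthant requires order $N$ up to logarithms [5, 14]. Hypotheses given by one diagonal quadratic functional are treated in [9]. To our knowledge, no comparable result is known for second-order cone complementarity sets or for general systems of several quadratic equations.

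**1.2. The problem description and paper organization.** Consider

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^TGx+c^Tx\qquad\text{s.t.}\quad Ax-b\in K, \tag{1.1}
$$

where $K\subset\mathbb R^q$ is a closed convex cone and $A\neq0$ is known. Put $N=n+q$. Our main case is

$$
K=Q_{m_1+1}\times\cdots\times Q_{m_J+1},\qquad Q_{m+1}=\{(t;\bar v)\in\mathbb R\times\mathbb R^m:\|\bar v\|\le t\}. \tag{1.2}
$$

Fix $x_0\in\mathbb R^n$. Let $\Phi$ be the set of data $p=(G,c,b)\in\mathcal S^n\times\mathbb R^n\times\mathbb R^q$ for which $x_0$ is a KKT point of (1.1). The inverse problem has optimal value

$$
\sigma(p)=\inf\{\|p'-p\|^2:p'\in\Phi\}. \tag{1.3}
$$

In [24] the adjusted Hessian must also be positive semidefinite. We omit this constraint, and compare the two values in Remark 3.1.

The true data $p$ are unknown. We observe $p^0=p+Z$, where $Z$ is standard Gaussian in the data space. Our results are as follows.

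* **The threshold (Theorems 4.1 and 4.2).** If $x_0$ is optimal, then $\sigma(p^0)$ is stochastically dominated by an explicit variable that does not depend on $K$ or $p$. No constraint qualification is needed. If $A$ has full row rank, the bound is exact for monotone inclusions. For one elliptic second-order cone, the resulting value of $\sqrt\alpha$ is sharp up to an additive constant that depends only on the level.
* **Failure of the threshold rule (Corollary 4.1).** Already for one standard second-order cone, every valid threshold misses some data with $\sigma(p)=N/8$, with probability tending to one.
* **A better test (Theorem 5.2).** For (1.2) and every $A$, the number $\sqrt{\sigma(p)}$ can be estimated to within $C(JN\log N)^{1/4}$ with high probability, uniformly in $p$. This gives a test that detects $\sigma(p)\ge C\sqrt{JN\log N}$.
* **A lower bound (Theorem 6.1).** For $x_0=0$, $A=I$ and $J$ equal cones of dimension at least two, no test reliably detects all data with $\sigma(p)\ge c_0\sqrt{JN}/\log^5(2J)$.

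Section 2 collects known tools, and Section 3 turns (1.3) into a distance problem in $\mathbb R^N$. The threshold rule is analyzed in Section 4. Sections 5 and 6 contain the new test and the lower bound.

The following notation is used. Norms are Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. The space of symmetric matrices is $\mathcal S^n$, and $H_+$ is the positive part of $H\in\mathcal S^n$. The dual cone of $K$ is $K^*$. We write $B(y,\rho)$ for a closed ball, $\mathbb S^{k-1}$ for the unit sphere of $\mathbb R^k$, and $\gamma$ for standard Gaussian measure. A *quadratic* is a polynomial of degree at most two, and its *matrix* is the symmetric matrix of its quadratic part. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Preliminaries

**2.1. Background in topology and real algebraic geometry.**

**Lemma 2.1** ([17, Theorem 1.2]). *Let $U\subset\mathbb S^{k-1}\times\mathbb R^D$ be open, with nonempty sections $U_\lambda$. Suppose that, for every $\lambda$ and $0\le j\le k-2$, every continuous map $\mathbb S^j\to U_\lambda$ is null-homotopic in $U_\lambda$. Then there is a continuous map $s$ with $s(\lambda)\in U_\lambda$ for all $\lambda$.*

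This is Michael's finite-dimensional selection theorem, applied to $\lambda\mapsto\{\lambda\}\times U_\lambda$. The values are closed in the completely metrizable space $U$. Lower semicontinuity and equi-local connectedness follow from the openness of $U$.

**Lemma 2.2** (S-lemma; see [19]). *Let $f,g$ be quadratics, with $g$ negative somewhere. If $f\le0$ on $\{g\le0\}$, then $f\le\nu g$ everywhere for some $\nu\ge0$.*

**Lemma 2.3.** *Let $R$ be a rational map from $\mathbb R^m$ to $\mathbb R^l$ whose numerators and common denominator have degree at most $d\ge1$. For $0<\eta\le1$, every subset of $[-1,1]^l\cap\operatorname{cl}(\operatorname{im}R)$ contains an $\eta$-net, in the maximum norm, with at most $(Cdl/\eta)^m$ points.*

*Proof.* Any $s$ polynomials of degree at most $d$ in $m$ variables have at most $(Cds)^m$ sign patterns [20]. Write $R_i=P_i/P_0$, and apply this to $P_0$ and the polynomials $P_i-(j\eta/2)P_0$ with integers $|j|\le4/\eta$. The sign pattern locates the value of $R$ in a grid of mesh $\eta/2$ that covers a neighborhood of the cube. Hence the set is covered by $(Cdl/\eta)^m$ closed grid cells. Choose one of its points in each cell that it meets. ∎

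**2.2. Basic results for Gaussian vectors.** Let $Z$ be standard Gaussian in $\mathbb R^N$ and let $t\ge0$. If $F$ is 1-Lipschitz, then [6]

$$
\operatorname{Var}F(Z)\le1,\qquad \mathbb P\{\pm(F(Z)-\mathbb EF(Z))>t\}\le e^{-t^2/2}. \tag{2.1}
$$

If $P$ is symmetric and $\|P\|_{\rm op}\le1$, the Hanson–Wright inequality [22] gives

$$
\mathbb P\{|Z^TPZ-\operatorname{Tr}P|>C(\sqrt{Nt}+t)\}\le2e^{-t}. \tag{2.2}
$$

We write $X\le_{\rm st}X'$ if $\mathbb P(X>t)\le\mathbb P(X'>t)$ for all $t$.

## 3. Problem reformulation

Define

$$
W=(1+\tfrac12\|x_0\|^2)I+\tfrac12x_0x_0^T,\qquad \bar A=AW^{-1/2},
$$

$$
\theta(p)=\big(W^{-1/2}(c+Gx_0),\ Ax_0-b\big)\in\mathbb R^N,
$$

$$
M=\{(\bar A^Tu,v):u\in K^*,\ v\in K,\ \langle u,v\rangle=0\}. \tag{3.1}
$$

**Lemma 3.1.** *We have $\sigma(p)=\operatorname{dist}^2(\theta(p),M)$. Moreover, $\theta(p^0)-\theta(p)$ is standard Gaussian in $\mathbb R^N$.*

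*Proof.* The map $(G,c)\mapsto c+Gx_0$ has adjoint $z\mapsto(\frac12(zx_0^T+x_0z^T),z)$, and its composition with this adjoint is $W$. Thus the linear part of $\theta$ has orthonormal rows. The KKT conditions say that $\Phi=\theta^{-1}(M)$. Both claims follow. ∎

If $x_0$ is optimal for $p$, then $(g,v)=\theta(p)$ satisfies the first-order condition

$$
v\in K,\qquad \langle g,\xi\rangle\ge0\quad\text{whenever }v+\bar A\xi\in K. \tag{3.2}
$$

A standard penalty argument removes the need for a constraint qualification.

**Lemma 3.2.** *Every $(g,v)$ satisfying (3.2) belongs to $\operatorname{cl}M$.*

*Proof.* Let $\xi_\varepsilon$ minimize
$$\langle g,\xi\rangle+\tfrac12\|\xi\|^2+\tfrac1{2\varepsilon}\operatorname{dist}^2(v+\bar A\xi,K).$$
The minimum is nonpositive, so $\xi_\varepsilon$ is bounded. As $\varepsilon\downarrow0$, every cluster point $\xi$ satisfies $v+\bar A\xi\in K$ and $\langle g,\xi\rangle+\frac12\|\xi\|^2\le0$. By (3.2), $\xi_\varepsilon\to0$.

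Let $v_\varepsilon$ be the projection of $v+\bar A\xi_\varepsilon$ onto $K$, and put $u_\varepsilon=(v_\varepsilon-v-\bar A\xi_\varepsilon)/\varepsilon$. Then $u_\varepsilon\in K^*$, $\langle u_\varepsilon,v_\varepsilon\rangle=0$ and $g+\xi_\varepsilon=\bar A^Tu_\varepsilon$. So the points $(g+\xi_\varepsilon,v_\varepsilon)$ lie in $M$, and they converge to $(g,v)$. ∎

**Remark 3.1.** Let $\sigma_+$ be the value of (1.3) with the additional constraint $G'\succeq0$, as in [24]. If $G\succeq0$, then
$$\sigma(p)\le\sigma_+(p)\le(1+\|x_0\|^2)\sigma(p),$$
because an adjustment $(\Delta G,\Delta c)$ can be replaced by $(0,\Delta c+\Delta Gx_0)$. The two values coincide if $\lambda_{\min}(G)>\sqrt{\sigma(p)}$.

## 4. The threshold rule and its least favorable distribution

We first prove an inequality for tubes. Fix $\rho>0$. For a closed set $E$, put

$$
O(E)=\{y:\operatorname{dist}(y,E)<\rho\},\quad I(E)=\{y:\operatorname{dist}(y,E^c)\ge\rho\},\quad T(E)=O(E)\setminus I(E).
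$$

Thus $T(E)$ is the open $\rho$-neighborhood of the boundary of $E$. Up to normalization, its Lebesgue measure is the nonlocal perimeter studied in [7].

**Lemma 4.1.** *Let $H_0,H$ be closed half-spaces with linearly independent normals, whose boundaries contain the origin. If $E\subset H_0$ is closed, then $\gamma(T(E\cap H))\le\gamma(T(E))$.*

*Proof.* Call $T(E\cap H)\setminus T(E)$ the gained set and $T(E)\setminus T(E\cap H)$ the lost set. Since $I(E\cap H)=I(E)\cap I(H)$, the gained set lies in $I(E)\cap T(H)$. The lost set contains $T(E)\setminus O(H\cap H_0)$.

Rotations about $\partial H\cap\partial H_0$ preserve $\gamma$. It therefore suffices to compare the two sets on almost every circular orbit. An orbit of radius $R<\rho$ misses $I(H_0)\supset I(E)$ and gains nothing. Let $R>\rho$, and put $\delta=\arcsin(\rho/R)<\pi/2$.

Choose the angular coordinate so that $H$ is the arc $[-\pi,0]$ and $H_0$ is $[\beta-\pi,\beta]$, with $0<\beta<\pi$. On the orbit,

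$$
I(H_0)=[\beta-\pi+\delta,\ \beta-\delta],\qquad O(H\cap H_0)=(\beta-\pi-\delta,\ \delta),
$$

and $T(H)\cap I(H_0)\subset(-\delta,\delta)$.

Suppose that the orbit meets the gained set. Let $a$ be the largest angle in $[\beta-\pi+\delta,\beta-\delta]$ that belongs to $I(E)$. Then $a>-\delta$, and the gained set has angular measure at most $\min\{a,\delta\}+\delta$.

The ball of radius $\rho$ about the point with angle $a$ lies in $E$. Points with angles in $(a,a+2\delta)$ are at distance less than $2R\sin\delta=2\rho$ from its center, so they lie in $O(E)$. Also,
$$a+2\delta\le\beta+\delta<\beta+\pi-\delta.$$
By the choice of $a$, these points are not in $I(E)$. Those with angle greater than $\delta$ are not in $O(H\cap H_0)$. So the lost set contains the arc $(\max\{a,\delta\},a+2\delta)$, whose length is $\min\{a,\delta\}+\delta$. ∎

**Proposition 4.1.** *Let $\psi$ be a norm on $\mathbb R^r$, and let $F:\mathbb R^r\to\mathbb R^m$ be continuous with $\|F(z)\|\le\psi(z)$. For a standard Gaussian $Z\in\mathbb R^{r+m}$,*

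$$
\operatorname{dist}(Z,\operatorname{gph}F)\le_{\rm st}\operatorname{dist}(Z,\operatorname{gph}(\psi e_1)).
$$

*Proof.* Put $h=\|F\|$. The first step is a spherical symmetrization. Fix $z$ and a sphere centered at $0$ in $\mathbb R^m$. The corresponding section of the open $\rho$-neighborhood of $\operatorname{gph}F$ is the union, over $z'$, of the caps
$$\{w:\|w-F(z')\|^2<\rho^2-\|z-z'\|^2\}.$$
Replacing $F$ by $he_1$ gives congruent caps that are nested, so the measure of the union does not increase. Hence
$$\operatorname{dist}(Z,\operatorname{gph}F)\le_{\rm st}\operatorname{dist}(Z,\operatorname{gph}(he_1)).$$

For both $he_1$ and $\psi e_1$, the last $m-1$ coordinates add an independent $\chi^2_{m-1}$ variable to the squared distance. It remains to compare $\operatorname{gph}h$ and $\operatorname{gph}\psi$ in $\mathbb R^{r+1}$.

We have $\operatorname{epi}\psi\subset\operatorname{epi}h\subset H_0=\{(z,t):t\ge0\}$. Take a dense sequence $(l_j)$ in the unit sphere of the dual norm, and put $H_j=\{t\ge\langle l_j,z\rangle\}$. The sets $E_j=\operatorname{epi}h\cap H_1\cap\dots\cap H_j$ decrease to $\operatorname{epi}\psi$. Each point of $T(\operatorname{epi}\psi)$ therefore lies in $T(E_j)$ for all large $j$. By Fatou's lemma and Lemma 4.1,
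$$\gamma(T(\operatorname{epi}\psi))\le\liminf_j\gamma(T(E_j))\le\gamma(T(\operatorname{epi}h)).$$
Since $\rho$ is arbitrary, the proof is complete. ∎

Let $s_1\ge\dots\ge s_r>0$ be the nonzero singular values of $\bar A$. Define

$$
L_i=\frac{s_1}{s_i},\qquad \psi(z)=\Big(\sum_{i=1}^rL_iz_i^2\Big)^{1/2},\qquad d_A=N-\sum_{i=1}^r\frac1{1+L_i},
$$

$$
\Lambda_A=\chi^2_{N-r-1}+\operatorname{dist}^2(Z',\operatorname{gph}\psi),
$$

where $Z'$ is standard Gaussian in $\mathbb R^{r+1}$ and the two terms are independent.

**Theorem 4.1.** *(i) For every closed convex cone $K$ and every $p$ for which $x_0$ is optimal, $\sigma(p^0)\le_{\rm st}\Lambda_A$. In particular,*

$$
\mathbb P\{\sqrt{\sigma(p^0)}>\sqrt{d_A}+t\}\le e^{-t^2/2},\qquad t\ge0. \tag{4.1}
$$

*(ii) Let $r=q$ and let $\mathcal M$ be maximal monotone. Replace $\Phi$ by the set of data with $0\in Gx_0+c+A^T\mathcal M(Ax_0-b)$. Then $\sigma(p^0)\le_{\rm st}\Lambda_A$ for all $p\in\Phi$. Equality in distribution holds for some $\mathcal M$ and some $p\in\Phi$.*

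*Proof.* (i) Use singular vectors as coordinates, so that the only nonzero block of $\bar A$ is $S=\operatorname{diag}(s_i)$. Split $g=(g_1,g_2)$ and $v=(v_1,v_2)$ accordingly, and write $\theta(p)=(g^*,v^*)$.

Let $\mathcal M$ be the normal cone operator of the nonempty closed convex set $\{v_1:(v_1,v_2^*)\in K\}$. The points with $v_2=v_2^*$ that satisfy (3.2) form the set
$$M_0=\{(g,v):g_2=0,\ v_2=v_2^*,\ -S^{-1}g_1\in\mathcal M(v_1)\}.$$
By Lemma 3.2, $\theta(p)\in M_0\subset\operatorname{cl}M$.

Introduce the orthogonal coordinates
$$z=\frac{(v_1-v_1^*)-(g_1-g_1^*)}{\sqrt2},\qquad w=\frac{(v_1-v_1^*)+(g_1-g_1^*)}{\sqrt2}.$$
For the difference of two points of $M_0$, monotonicity gives

$$
\psi(\Delta z)^2-\psi(\Delta w)^2=-2s_1\langle S^{-1}\Delta g_1,\Delta v_1\rangle\ge0. \tag{4.2}
$$

By Minty's theorem [18], $S^{-1}+\mathcal M$ is surjective, so $z$ takes every value on $M_0$. Thus $M_0-\theta(p)$ is the graph of a $\psi$-nonexpansive map $w=F(z)$, padded with zero coordinates. Since $F(0)=0$,
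$$\|F(z)\|\le\psi(F(z))\le\psi(z).$$
Lemma 3.1 and Proposition 4.1 give $\sigma(p^0)\le_{\rm st}\Lambda_A$.

Write $Z'=(z,\zeta)$ and use the point of $\operatorname{gph}\psi$ above $(z_i/(1+L_i))_i$. This gives
$$\mathbb E\Lambda_A\le N-r-1+\sum_i\frac{L_i^2}{(1+L_i)^2}+1+\sum_i\frac{L_i}{(1+L_i)^2}=d_A.$$
Since $\sqrt{\Lambda_A}$ is the distance from a Gaussian vector to a set, (2.1) yields (4.1).

(ii) The same argument applies, with $M=M_0$ defined by the given $\mathcal M$. Conversely, by (4.2) and Minty's theorem, every $\psi$-nonexpansive map of $\mathbb R^q$ arises from a maximal monotone operator. The map $F=\psi e_1$ is nonexpansive because $\psi(e_1)=1$. It gives equality when $\theta(p)=0$. ∎

Optimization over one second-order cone comes close to this bound.

**Theorem 4.2.** *Let $r=q$. In singular coordinates, take*
$$K=\Big\{v:v_1\ge\Big(\sum_{i\ge2}L_iv_i^2\Big)^{1/2}\Big\},\qquad p=(0,0,Ax_0).$$
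*Then $x_0$ is optimal and, for $t\ge0$,*
$$\mathbb P\{\sqrt{\sigma(p^0)}<\sqrt{d_A}-6-t\}\le e^{-t^2/2}.$$

*Proof.* Here $\theta(p)=0$, and direct calculation gives $SK^*=K$. Apart from $n-q$ zero coordinates, $M$ consists of the pairs $(g,v)\in K\times K$ with $\sum_iL_ig_iv_i=0$. By the equality case of the Cauchy–Schwarz inequality, each unit vector of $M$ has the form
$$(a(x_1;\bar x),\ a'(x_1;-\bar x)),\qquad x\in K,\quad\|x\|=1,\quad a^2+a'^2=1.$$

Let $\Theta=\operatorname{diag}((1+L_i)^{-1/2})_{i\ge2}$ and $\kappa=N-d_A$. For such $x$ we have $\|\Theta^{-1}\bar x\|\le1$. Let $\xi,\xi'\in\mathbb R^q$ be the two corresponding blocks of the noise. Its inner product with any unit vector of $M$ is at most
$$X=\|(\xi_1,\xi_1')\|+\|\Gamma\|_{\rm op}^{1/2},$$
where $\Gamma$ is the Gram matrix of $\Theta\bar\xi$ and $\Theta\bar\xi'$.

We have $\operatorname{Tr}\Theta^2\le\kappa$ and
$$\mathbb E\|\Gamma-(\operatorname{Tr}\Theta^2)I\|^2=6\operatorname{Tr}\Theta^4\le3\kappa.$$
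Hence $\mathbb E\|\Gamma\|_{\rm op}\le(\sqrt\kappa+1)^2$ and $\mathbb EX^2\le(\sqrt\kappa+3)^2$. Since $M$ is a cone, $\mathbb E\sigma(p^0)\ge N-\mathbb EX^2$. Using (2.1) and $\kappa\le q/2\le d_A/3$, we obtain
$$\big(\mathbb E\sqrt{\sigma(p^0)}\big)^2\ge d_A-6\sqrt{d_A/3}-10.$$
The right side is at least $(\sqrt{d_A}-6)^2$ when $d_A\ge36$. So $\mathbb E\sqrt{\sigma(p^0)}\ge\sqrt{d_A}-6$ in all cases, and (2.1) finishes the proof. ∎

If $r=q$ and the singular values are equal, then $d_A=n+q/2$, although $M$ has codimension $n$. This excess limits the power of the threshold rule.

**Corollary 4.1.** *Let $n=q\to\infty$, $x_0=0$, $A=I$ and $K=Q_q$. Suppose that $\mathbb P\{\sigma(p^0)>\alpha_q\}\le1/2$ for all convex data at which $x_0$ is optimal. Then there are convex data, with $x_0$ strictly feasible, such that*
$$\sigma(p)=N/8\qquad\text{and}\qquad\mathbb P\{\sigma(p^0)>\alpha_q\}\to0.$$

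*Proof.* Theorem 4.2 with $t=2$ gives $\sqrt{\alpha_q}\ge\sqrt{3q/2}-8$. Take $G=0$, $c=\frac12\sqrt q\,e_1$ and $b=-qe_1$. Every $(g,v)\in M$ has $g=0$ or $v\in\partial K$, so $\sigma(p)=q/4$. With probability tending to one, $-b^0\in K$. In that event $\sigma(p^0)\le\|c^0\|^2$, and $\|c^0\|^2/q\to5/4$ in probability. ∎

## 5. Estimating the true optimal value

In this section $M$ is initially any nonempty set of the form

$$
M=\{y\in\mathbb R^N:f(y,\xi)=0\ \text{for some }\xi\in\mathbb R^{D-N}\}, \tag{5.1}
$$

where $f:\mathbb R^D\to\mathbb R^k$ has quadratic components. A quadratic function of a Gaussian mean can be estimated without bias by subtracting a trace. We construct a family of quadratics with only $O(k)$ parameters that separates points lying at different distances from $M$.

The difficulty is that the S-lemma fails for several equations. The next lemma repairs it by a correction of rank at most $k$. The idea of relating the inertia of $\langle\lambda,f\rangle$ to the topology of a quadratic system is due to Agrachev; see [1].

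**Lemma 5.1.** *Let $f(a)=0$, and suppose that $f$ has no zero in $B(\theta,d)$, where $d>0$. For $\lambda\in\mathbb R^k$, let $H_\lambda$ be the matrix of $\langle\lambda,f\rangle$. Let $h_\lambda$ be the positive part of its $(k+1)$-st largest eigenvalue, with $h_\lambda=0$ if $D\le k$. Put*
$$E_\lambda=(H_\lambda-h_\lambda I)_+,\qquad \tilde f_\lambda(w)=\langle\lambda,f(w)\rangle-(w-a)^TE_\lambda(w-a).$$
*Then $\operatorname{rank}E_\lambda\le k$ and $\tilde f_\lambda(a)=0$. Moreover, for some $\lambda$,*

$$
\tilde f_\lambda(w)\le\|w-\theta\|^2-d^2\qquad\text{for all }w\in\mathbb R^D. \tag{5.2}
$$

*Proof.* Only (5.2) needs proof. Translate so that $\theta=0$, and choose $\varepsilon>0$ with $\|f\|\ge2\varepsilon$ on the ball. For $\lambda\in\mathbb S^{k-1}$, define
$$U_\lambda=\{w:\|w\|<d,\ \tilde f_\lambda(w)>-\varepsilon\}.$$
These are the sections of an open set, since $E_\lambda$ is continuous in $\lambda$. Suppose that all of them are nonempty. We check the remaining hypothesis of Lemma 2.1.

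**Case 1:** $h_\lambda=0$. Then $\tilde f_\lambda$ is concave, so $U_\lambda$ is convex.

**Case 2:** $h_\lambda>0$. The function $\phi(w)=\tilde f_\lambda(w)-h_\lambda\|w\|^2$ is concave, and its matrix has a kernel of dimension at least $k+1$. Its linear part vanishes on some $k$-dimensional subspace $V$ of this kernel. Thus $\phi$ is invariant under translations by $V$.

Write $w=w_1+w_2\in V\oplus V^\perp$. The map $w\mapsto(w_1/\|w_1\|,w_2,\|w\|^2)$ is a homeomorphism from $U_\lambda\setminus V^\perp$ onto
$$\mathbb S^{k-1}\times\{(w_2,t):\|w_2\|^2<t<d^2,\ \phi(w_2)+h_\lambda t>-\varepsilon\}.$$
The second factor is convex. Let $j\le k-2$. A map from $\mathbb S^j$ into the open set $U_\lambda$ can be moved off $V^\perp$ by a small homotopy, because $V^\perp$ has codimension $k$. It is then null-homotopic, because every map $\mathbb S^j\to\mathbb S^{k-1}$ is.

Lemma 2.1 now gives a continuous selection $s(\lambda)\in U_\lambda$. Since $E_\lambda\succeq0$, we have $\langle\lambda,f(s(\lambda))\rangle>-\varepsilon$. The map
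$$\lambda\mapsto f(s(\lambda))/\|f(s(\lambda))\|$$
therefore never sends $\lambda$ to $-\lambda$, so it is homotopic to the identity of $\mathbb S^{k-1}$. It also factors through the ball, so it is null-homotopic. This is a contradiction.

Hence $\tilde f_\lambda+\varepsilon\le0$ on the ball for some $\lambda$. By Lemma 2.2,
$$\tilde f_\lambda(w)+\varepsilon\le\nu(\|w\|^2-d^2)\qquad\text{for all }w,$$
with $\nu\ge0$. Taking $w=a$ shows that $\nu>0$. Since $\tilde f_\lambda$ is positively homogeneous in $\lambda$, replacing $\lambda$ by $\lambda/\nu$ gives (5.2). ∎

We now define the separating family. Assume $k\le D$. For $\varepsilon\ne0$, put $f^\varepsilon(y,\xi)=\varepsilon^2f(y,\xi/\varepsilon)$, and let $H$ be the matrix of $\langle\lambda,f^\varepsilon\rangle$. Take $\eta,\zeta\in\mathbb R^k$, numbers $\mu,\beta_1,\beta_2$, and a vector $a'\in\mathbb R^D$ with at most $k$ nonzero entries. Set

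$$
E=\sum_{i=1}^k\eta_i(H-\zeta_iI)^{-1},
$$

$$
g(y)=\beta_1\operatorname*{crit}_{w}\Big\{\langle\lambda,f^\varepsilon(w)\rangle-(w-a')^TE(w-a')-\mu\|w-(y,0)\|^2\Big\}+\beta_2. \tag{5.3}
$$

Here "crit" is the value at the unique critical point. We require the matrices $H-\zeta_iI$ and $H-E-\mu I$ to be invertible.

There are at most $D^k$ choices of a $k$-element set containing the support of $a'$. For each choice, the coefficients of the quadratic $g$ are rational functions of $4k+4$ parameters. By Cramer's rule, their numerators and a common denominator have degree at most $CkD^2$.

Let $\mathcal G$ consist of the limits of quadratics (5.3) whose matrix $P_g$ satisfies $\|P_g\|_{\rm op}\le1$. This is a semialgebraic family that depends only on $f$.

**Lemma 5.2.** *Let $\Delta>0$ and $\operatorname{dist}(\theta_2,M)>\operatorname{dist}(\theta_1,M)+2\Delta$. Then some $g\in\mathcal G$ satisfies*

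$$
g\ge0\ \text{on }B(\theta_1,\Delta),\qquad g(y)\le\|y-\theta_2\|^2-\Delta^2\ \text{for all }y. \tag{5.4}
$$

*Proof.* Identify $\mathbb R^N$ with $\mathbb R^N\times\{0\}$. Choose a zero $(y',\xi')$ of $f$ and a small $\varepsilon>0$ such that $a=(y',\varepsilon\xi')$ satisfies
$$\|a-\theta_1\|+2\Delta<\operatorname{dist}(\theta_2,M).$$
Put $s=\|a-\theta_1\|+\Delta$, $d=s+\Delta$ and $\mu=d/s\in(1,2]$. Then $f^\varepsilon(a)=0$, and $f^\varepsilon$ has no zero in the ball $B(\theta_2,d)\subset\mathbb R^D$.

Let $\tilde f_\lambda$ be given by Lemma 5.1 for $f^\varepsilon$ and this ball. By (5.2), its matrix $\tilde H$ satisfies $\tilde H\preceq I$. Define
$$g(y)=\frac{\mu-1}{\mu}\max_w\{\tilde f_\lambda(w)-\mu\|w-y\|^2+\mu s^2\}.$$
Taking $w=a$ shows that $g\ge0$ on $B(a,s)\supset B(\theta_1,\Delta)$. Substituting (5.2) and maximizing gives
$$g(y)\le\|y-\theta_2\|^2-\frac{\mu-1}{\mu}(d^2-\mu s^2)=\|y-\theta_2\|^2-\Delta^2.$$
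The matrix $P_g$ is a principal submatrix of $(\mu-1)\tilde H(\mu I-\tilde H)^{-1}$, whose eigenvalues lie in $[-1,1]$.

It remains to show that $g$ is a limit of quadratics (5.3). At most $k$ columns of $E_\lambda$ span its range. So $E_\lambda a=E_\lambda a'$ for some $a'$ with at most $k$ nonzero entries, and replacing $a$ by $a'$ does not change $\tilde f_\lambda$.

Next, $E_\lambda$ is a linear combination of at most $k$ spectral projections of $H$. The projection for an eigenvalue $h$ is $\lim_{t\to0}t(H-(h-t)I)^{-1}$. So $E_\lambda$ is a limit of matrices $E$ of the required form. Since $\tilde H-\mu I$ is invertible, the corresponding quadratics converge to $g$. ∎

**Lemma 5.3.** *Let $\ell=k\log(2D)<N$. There is an absolute constant $C_1$ with the following property. For each $\theta\in\mathbb R^N$ and $Y=\theta+Z$, with probability at least $1-N^{-2}$,*

$$
|g(Y)-\operatorname{Tr}P_g-g(\theta)|\le C_1\sqrt{N\ell}+C_1\sqrt\ell\,\|\nabla g(\theta)\|\qquad\text{for all }g\in\mathcal G. \tag{5.5}
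$$

*Proof.* The assumption implies $k\le D$. The expression inside the absolute value is
$$\langle\nabla g(\theta),Z\rangle+(Z^TP_gZ-\operatorname{Tr}P_g).$$
If $\nabla g(\theta)\ne0$, divide it by an entry of largest modulus and call the result $u_g$. Then $u_g\in[-1,1]^N$ and $\|u_g\|\ge1$.

Apply Lemma 2.3 for each support set and each choice of that entry. It shows that $\{P_g\}$ and $\{u_g\}$ contain $N^{-2}$-nets, in the entrywise maximum norm, of size at most $e^{C\ell}$. By (2.1), (2.2) and a union bound, the following inequalities hold at all net points with probability at least $1-e^{-2\ell}\ge1-N^{-2}$:
$$|Z^TPZ-\operatorname{Tr}P|\le C\sqrt{N\ell},\qquad|\langle u,Z\rangle|\le C\sqrt\ell\,\|u\|,\qquad\|Z\|^2\le CN.$$
Passing from $P_g$ or $u_g$ to a nearest net point changes the first two left sides by at most $C$, and changes $\|u_g\|$ by at most one. This proves (5.5). ∎

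The next two theorems are the main results of the paper.

**Theorem 5.1.** *For every nonempty set $M$ of the form (5.1), there is a measurable function $\hat d:\mathbb R^N\to[0,\infty)$ with the following property. For every $\theta$, with probability at least $1-N^{-2}$,*
$$\operatorname{dist}(\theta,M)-C\big(kN\log(2D)\big)^{1/4}\le\hat d(\theta+Z)\le\operatorname{dist}(\theta,M).$$
*The constant $C$ is absolute. In particular, it does not depend on the coefficients of $f$.*

*Proof.* Put $\ell=k\log(2D)$. If $\ell\ge N$, take $\hat d(Y)=\max\{\operatorname{dist}(Y,M)-3\sqrt N,0\}$. This suffices because $\|Z\|\le3\sqrt N$ with probability at least $1-e^{-N}\ge1-N^{-2}$.

Now let $\ell<N$. Let $\mathcal C(Y)$ be the set of all $\theta$ that satisfy (5.5), and define
$$\hat d(Y)=\inf\{\operatorname{dist}(\theta,M):\theta\in\mathcal C(Y)\},$$
with value $0$ if $\mathcal C(Y)$ is empty. This function is semialgebraic, hence measurable. Put
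$$\rho_1=C_1\sqrt{N\ell},\qquad\rho_2=C_1\sqrt\ell,\qquad\Delta=3\sqrt{\rho_1}+6\rho_2\le C(N\ell)^{1/4}.$$
By Lemma 5.3, it suffices to show that $\operatorname{dist}(\cdot,M)$ varies by at most $2\Delta$ on $\mathcal C(Y)$.

Suppose not. Lemma 5.2 gives $\theta_1,\theta_2\in\mathcal C(Y)$ and $g\in\mathcal G$ satisfying (5.4). Then
$$R:=g(\theta_1)-g(\theta_2)\ge\Delta^2.$$
We have $g\ge0$ on $B(\theta_1,\Delta)$, $g\le0$ on $B(\theta_2,\Delta)$, and $\|P_g\|_{\rm op}\le1$. Take a step of length $\Delta$ against the gradient at $\theta_1$, and along the gradient at $\theta_2$. This gives
$$\Delta\|\nabla g(\theta_1)\|\le g(\theta_1)+\Delta^2,\qquad\Delta\|\nabla g(\theta_2)\|\le-g(\theta_2)+\Delta^2.$$
So the two gradient norms sum to at most $3R/\Delta$. Applying (5.5) at both points, we get
$$R\le2\rho_1+3\rho_2R/\Delta\le2\rho_1+R/2.$$
Thus $\Delta^2\le R\le4\rho_1$, which contradicts the choice of $\Delta$. ∎

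**Theorem 5.2.** *Let $K$ be the product (1.2), and let $A$ and $x_0$ be arbitrary. There is an estimator $\hat d\ge0$, a function of $p^0$, such that for every $p$, with probability at least $1-N^{-2}$,*
$$\sqrt{\sigma(p)}-C(JN\log N)^{1/4}\le\hat d\le\sqrt{\sigma(p)}.$$
*The test that rejects optimality when $\hat d>0$ errs with probability at most $N^{-2}$ if $x_0$ is optimal. It also errs with probability at most $N^{-2}$ if $\sigma(p)>C^2\sqrt{JN\log N}$.*

*Proof.* A vector $(t;\bar v)$ lies in a second-order cone if and only if $t=a^2$ and $t^2-\|\bar v\|^2=a'^2$ for some real $a,a'$. Impose these two equations on every block of $u$ and of $v$, and add
$$\|g-\bar A^Tu\|^2=0,\qquad\langle u,v\rangle=0.$$
This writes (3.1) in the form (5.1), with $y=(g,v)$, $k=4J+2$ and $D=N+q+4J\le6N$. Apply Theorem 5.1 and Lemma 3.1. If $x_0$ is optimal, then $\sigma(p)=0$ by Lemma 3.2. ∎

In the setting of Corollary 4.1 there is a simpler estimator: shrink the data, and then solve the inverse problem. For $(g,v)\in\mathbb R^{2q}$, let $X_j=[\bar g_j,\bar v_j]\in\mathbb R^{m_j\times2}$ collect the non-axial coordinates of block $j$.

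**Proposition 5.1.** *Let $x_0=0$, $A=I$, and let $K$ be the product (1.2). In each block with $m_j>2$, replace each singular value $s$ of the observed matrix $X_j^0$ by $\max\{s^2-m_j+2,0\}^{1/2}$. The resulting data $\tilde p$ satisfy*
$$\mathbb E\big(\sqrt{\sigma(\tilde p)}-\sqrt{\sigma(p)}\big)^2\le C\sqrt{JN}.$$

*Proof.* Consider a block with $m>2$, and write $X^0=X+\Xi$. Let $\Pi$ be the orthogonal projection onto a plane containing the columns of $X$, and put $X'=X+\Pi\Xi$. Then
$$(X^0)^TX^0-(m-2)I=X'^TX'+\Gamma,\qquad\Gamma=\Xi^T(I-\Pi)\Xi-(m-2)I,$$
and $\mathbb E\|\Gamma\|^2=6(m-2)$. Taking the positive part is nonexpansive, so $\|\tilde X^T\tilde X-X'^TX'\|\le\|\Gamma\|$.

The Powers–Størmer inequality [21] states that $\|\sqrt P-\sqrt{P'}\|^2\le\operatorname{Tr}|P-P'|$ for $P,P'\succeq0$. Together with polar decomposition, it gives an orthogonal $O$ with $\|O\tilde X-X'\|^2\le\sqrt2\|\Gamma\|$. Hence
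$$\mathbb E\min_O\|O\tilde X-X\|^2\le C\sqrt m.$$
The distance to $M$ is 1-Lipschitz and is invariant under these blockwise orthogonal maps. The unmodified coordinates contribute at most $CJ$ to the mean squared error. The total is at most $C\sum_j\sqrt{m_j+1}\le C\sqrt{JN}$. ∎

## 6. A lower bound for all tests

We use the moment-matching method of [14, 16], applied to the squared radii of the blocks.

**Theorem 6.1.** *Let $x_0=0$, $A=I$ and $K=(Q_{m+1})^J$ with $m\ge1$, so that $N=2J(m+1)$. There is an absolute constant $c_0>0$ such that every test satisfies*
$$\sup_{p:\ x_0\text{ optimal}}\mathbb P(\text{reject})\ +\sup_{p:\ \sigma(p)\ge c_0\sqrt{JN}/\log^5(2J)}\mathbb P(\text{accept})\ \ge\ \frac34 .$$
*This holds even if both suprema are restricted to $G=0$ and $c=0$.*

*Proof.* Take $G=0$ and $c=0$. Then $x_0$ is optimal whenever $v=-b\in K$, and $\sigma(p)\ge\operatorname{dist}^2(v,K)$. We draw the blocks of $v$ independently in the form
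$$v_j=(t;\ m^{-1/4}\sqrt\xi\,\omega).$$
Here $t$ is fixed, $\omega$ is uniform on $\{\pm1\}^m$, and $\xi\in[0,1]$ is independent of $\omega$. Note that $\|\bar v_j\|^2=\xi\sqrt m$.

Consider two laws of $\xi$, with moments $\mu_l^0$ and $\mu_l^1$. Let $R_0,R_1$ be the resulting densities of the observed $\bar v_j$ with respect to $\gamma$. For fixed $\xi,\xi'$, the inner product in $L^2(\gamma)$ of the corresponding densities is
$$\cosh^m\sqrt{\xi\xi'/m}=\sum_la_l(\xi\xi')^l,\qquad0\le a_l\le\frac1{2^ll!}.$$
The coefficient bound follows by comparing the power series of $\cosh y$ and $e^{y^2/2}$. The total variation distance for one block is therefore at most

$$
\tfrac12\|R_0-R_1\|_{L^2(\gamma)}\le\frac12\Big(\sum_l\frac{(\mu_l^0-\mu_l^1)^2}{2^ll!}\Big)^{1/2}. \tag{6.1}
$$

Put $L=\lceil\log_2J\rceil+2$.

**Case 1:** $J\ge64L$. Let $\xi=\cos^2(\varphi/2)$. Under the first law, $\varphi$ is uniform on $\{(2i+1)\pi/(2L)\}_{i=0}^{2L-1}$. Under the second, it is uniform on $\{i\pi/L\}_{i=0}^{2L-1}$. Both grids integrate trigonometric polynomials of degree less than $2L$ exactly. So $\mu_l^0=\mu_l^1$ for $l<2L$. By (6.1), the two laws of the whole observation are at total variation distance at most $J2^{-L-1}\le1/8$.

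Take $t=m^{1/4}\cos(\pi/(4L))$. Under the first law, $v\in K$. Under the second, each block has $\xi=1$ with probability $1/(2L)$. Such a block is at squared distance
$$\tfrac12\sqrt m\,\big(1-\cos(\pi/(4L))\big)^2\ge\frac{\sqrt m}{CL^4}$$
from $Q_{m+1}$. By Chebyshev's inequality, there are at least $J/(4L)$ such blocks, except with probability at most $8L/J\le1/8$. In that event
$$\sigma(p)\ge\frac{J\sqrt m}{CL^5}\ge\frac{c_0\sqrt{JN}}{\log^5(2J)}.$$
Hence the two worst-case error probabilities sum to at least $1-\frac18-\frac18$.

**Case 2:** $J<64L$. Then $J$ is bounded by an absolute constant. Take $t=0$, and set all blocks except the first to zero. In the first block, compare $\xi=0$ with $\xi=1/4$. By (6.1), the total variation distance is at most $\frac12(e^{1/32}-1)^{1/2}<1/8$. Under the second law, $\sigma(p)\ge\sqrt m/8$. The claim follows after decreasing $c_0$. ∎

## 7. Conclusion

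We have studied the decision rule of [24] under Gaussian errors. Theorem 4.1 supplies a threshold that is valid for every closed convex cone. Yet for one second-order cone, every valid threshold can miss a true inverse value of order $N$. For $J$ second-order cones, the smallest reliably detectable value is, in the worst case, $\sqrt{JN}$ up to logarithmic factors. The upper bound holds for every constraint matrix, regardless of its rank or conditioning.

Three questions remain open here.

1. The logarithmic gap between Theorems 5.2 and 6.1 is not closed.
2. The law $\Lambda_A$ is exactly least favorable among monotone inclusions, but among optimization problems we prove sharpness only in the sense of Theorem 4.2.
3. Our results concern global values and the information in the data. We do not give an efficient algorithm for the estimator of Theorem 5.2.
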